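# The Value of Imperfect Q-Value Advice: Near-Optimal Regret for MDPs with Untrusted Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much inaccurate value predictions help on a single trajectory of an unknown, arbitrarily time-varying Markov Decision Process (MDP). An agent is given $K$ policies whose costs forget the starting state on a scale $H$, together with untrusted critics that predict their values. Let $E_j$ be the total squared Bellman error of the critic of policy $j$. We give one algorithm that knows none of these errors and has regret

$$\widetilde{\mathcal O}\Big(\sqrt{KHT}+\Big(HT\sum_{j\ne i}\min\{E_i,E_j\}\Big)^{1/3}\Big)$$

to every policy $i$ simultaneously. We prove a matching lower bound for all algorithms. Comparing two policies is therefore only as hard as the better of their two critics allows. An accurate critic earns its policy $\sqrt T$ regret however wrong the other critics are, and every other policy keeps the best black-box rate, $T^{2/3}$. The proof rests on a randomized handover between two policies that turns disagreement between their costs into negative regret.

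## 1 Introduction

A learning-augmented algorithm should perform almost as well as its machine-learned advice when the advice is good, and almost as well as a trusted baseline when it is not [2, 3]. These goals are called *consistency* and *robustness*. They are hard to combine on a single trajectory of an MDP. The agent learns the cost of a policy only by following it, and each change of policy starts from a state that another policy produced.

Li, Lin, Ren and Wierman [1] proposed using more than the advised actions. A value-based policy also supplies predicted Q-values, which can be checked against observed costs. They showed that their projection algorithm has a better tradeoff with this *grey-box* advice than with *black-box* action advice. Their impossibility result concerns one black-box procedure, and their grey-box guarantee assumes that the Q-value error is $o(T)$. They leave open the analysis of general black-box procedures and a systematic quantification of the information in the advice.

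Such a quantification has to deal with error. A learned critic is rarely exact, and a good policy may come with a poor critic. An agent may also hold many pretrained policies whose critics differ widely in quality. Discarding a policy because its critic is wrong can then mean discarding the best policy. This leads to our question:

*How much is an **inaccurate** value prediction worth compared with **black-box** advice, and can one algorithm obtain that benefit without knowing **which** predictions are accurate?*

### 1.1 Contributions

We answer both parts. Our algorithm, RELAY, works on arbitrary state and action spaces and satisfies the bound in the abstract (Theorem 5.2). Table 1 lists three cases. In particular, $\sqrt T$ regret survives a Bellman error as large as $(KH/T)^{1/4}$ at every step, although the accumulated error is then of order $T^{3/4}$.

| Quality of the critics (unknown to the algorithm) | Regret to $\pi^i$ |
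|---|---|
| The critic of $\pi^i$ has per-step error $\delta$; all others are arbitrary | $\sqrt{KHT}+(KH)^{1/3}(\delta T)^{2/3}$ |
| The critic of $\pi^i$ is arbitrary; all others have per-step error $\delta$ | $\sqrt{KHT}+(KH)^{1/3}(\delta T)^{2/3}$ |
| All critics are arbitrary | $(KH)^{1/3}T^{2/3}$ |

*Table 1: Guarantees of one algorithm with one tuning, omitting logarithms.*

Theorem 5.3 shows that the dependence on $K$, $H$, $T$ and the vector of errors is optimal up to logarithms. It applies to every algorithm, so it also covers every black-box procedure. Robustness needs no assumption on the advised policies or their critics (Theorem 5.1).

The main difficulty is obtaining different rates for different policies at once. Competing with unpredictable policies can require about $T^{2/3}$ switches, while $\sqrt T$ regret to a predictable policy appears to allow only $\sqrt T$ switches. We show that the agent needs the extra switches only after it has gained enough on every predictable policy to pay for them.

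### 1.2 Related Work

**Value Predictions as Advice.** Besides [1], Golowich and Moitra [4] use Q-value predictions in a fixed episodic tabular MDP. Value predictions for metrical task systems are studied in [5, 6], where each cost function is revealed in full.

**Combining Policies on One Trajectory.** In stationary MDPs, $\sqrt T$ regret to a set of policies is possible without critics [7]. With adversarial costs, batching gives $T^{2/3}$ [8, 9]. Dekel, Ding, Koren and Peres [10] proved this exponent optimal for bandits with switching costs, and Gan [11] determined the logarithmic factor. Our lower bound is a reduction from [10] and [21]. Cesari and Colomboni [12] obtained $\sqrt T$ regret for two-action apple tasting with switching costs; see [13] for general feedback graphs. Their result corresponds to two arms, one of which has an exact and trusted predictor.

**Bandits with Loss Predictions.** When actions have no lasting effect, regret can be bounded by squared prediction errors [14]. Wei, Luo and Agarwal [15] show that in contextual bandits it is costly not to know the error. In our problem, not knowing the errors costs at most logarithmic factors.

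**Techniques.** Our random threshold is in the spirit of Cover's guessing game [16]. Bubeck, Li, Luo and Wei [17] combine a common scalar prediction with a loss-dependent sampling bias that cancels a variance term; this is the closest idea to ours that we know. We also use a hybrid regularizer [18], aggregation of specialists [19], and restarts triggered by observed error [14]. Spending accumulated gains on more aggressive learning appears in [20].

## 2 Problem Setting

The MDP has a state space $\mathcal X$, an action space $\mathcal U$, an initial state $x_0$ and a horizon $T$. At time $t\in\{0,\dots,T-1\}$ the agent sees $x_t$ and plays $u_t$. It pays and observes $c_t(x_t,u_t)\in[0,1]$ and moves to $x_{t+1}\sim P_t(\cdot\mid x_t,u_t)$. The costs and kernels are unknown and fixed in advance, and they may change arbitrarily with $t$. There are no resets.

Write $J(\pi)$ for the expected total cost of $\pi$. Write $J^\star$, $Q_t^\star$ and $V_t^\star$ for the optimal cost and value functions. As in [1], the ratio of expectations is $\mathsf{RoE}(\pi)=J(\pi)/J^\star$.

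The agent can query $K\ge2$ Markov policies $\pi^1,\dots,\pi^K$. These include both the advised policies and the baselines. Its regret to $\pi^i$ is

$$\mathsf{Reg}_i=J(\mathrm{ALG})-J(\pi^i).$$

The agent also has $M\ge1$ *critics*. Critic $k$ is a fixed sequence of functions $\widetilde V^k_t:\mathcal X\to\mathbb R$, $0\le t\le T$. Q-value advice $\widetilde Q$ supplies both a policy, namely its greedy policy, and a critic $\widetilde V_t=\min_u\widetilde Q_t(\cdot,u)$, with $\widetilde V_T=0$.

Our algorithm is not told which critic describes which policy. It reads only the numbers $f^k_t=\widetilde V^k_t(x_0)$, and it does not need $f_t^k$ before time $t$.

## 3 Consistency and Robustness with Imperfect Critics

### 3.1 Forgetting Policies

One irreversible choice can force linear regret, so some form of recovery is necessary. Fix $H\ge1$ and a nonnegative sequence $\zeta=(\zeta_t)$. Put $\zeta[s,t)=\sum_{s\le r<t}\zeta_r$, and let $G^\pi_{s,t}(x)$ be the expected cost of following $\pi$ during $[s,t)$ from $x_s=x$.

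**Definition 1 (Forgetting).** A policy $\pi$ is *$(H,\zeta)$-forgetting* if

$$|G^\pi_{s,t}(x)-G^\pi_{s,t}(x')|\le H+\zeta[s,t)\qquad\text{for all }s\le t\text{ and }x,x'\in\mathcal X.$$

The main case is $\zeta=0$. It covers uniformly mixing policies and, on bounded spaces, the Wasserstein-robust policies of [1]. The slack $\zeta$ covers greedy policies of approximate Q-values. Appendix A gives the details. The algorithm knows $H$ but not $\zeta$.

### 3.2 The Error of a Critic

Let $\mu_t^j$ be the expected cost at time $t$ when $\pi^j$ is followed from the start.

**Definition 2 (Critic error).** The error of critic $k$ for $\pi^j$ is the minimum of $\sum_te_t^2$ over real sequences $(e_t)$ such that

$$\Big|f^k_s-f^k_t-\sum_{s\le r<t}(\mu^j_r-e_r)\Big|\le2H+\zeta[s,t)\qquad\text{for all }s\le t.$$

Let $E_j$ be the smallest error of any critic for $\pi^j$, capped at $T$. Put

$$\mathcal E_i=\sum_{j\ne i}\min\{E_i,E_j\}.$$

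This error is at most the usual squared Bellman error. Write $\mathrm{sp}(V)=\sup V-\inf V$, and suppose $\mathrm{sp}(\widetilde V_t^k)\le H$ for all $t$. Then

$$e_t=\mathbb E_{\pi^j}\big[c_t(x_t,u_t)+\widetilde V^k_{t+1}(x_{t+1})-\widetilde V^k_t(x_t)\big]$$

is feasible, because $\sum_{s\le r<t}(\mu_r^j-e_r)$ telescopes to $\mathbb E_{\pi^j}[\widetilde V^k_s(x_s)-\widetilde V^k_t(x_t)]$. So only the *average* Bellman error along the policy's own trajectory matters. A per-step error of $\delta$ gives $E_j\le\delta^2T$.

## 4 The Relay Policy (RELAY)

The algorithm acts in blocks of $\ell$ steps. A block that passes the horizon is padded with steps of zero cost.

### 4.1 Relays

**Procedure 1: a relay between $\pi^i$ and $\pi^j$**, in local time $0,\dots,\ell-1$.

1. Toss a fair coin to name one policy the *starter* and the other the *substitute*.
2. Draw $\theta$ uniformly from $(0,\ell)$. Independently, set $\sigma=\ell$ with probability $1/2$, and otherwise draw $\sigma$ uniformly from $\{0,\dots,\ell-1\}$.
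3. Follow the starter until the first time $\tau<\sigma$ at which the cost already paid in the block is at least $\theta$. If there is no such time, set $\tau=\sigma$.
4. Follow the substitute during $[\tau,\sigma)$ and the starter during $[\sigma,\ell)$.

A relay uses no predictions and switches at most twice. An expensive starter tends to be replaced sooner. As a result, the expected cost is the average of the two policies' costs, *minus* a multiple of the squared distance between their cost curves, up to $\mathcal O(H)$ (Lemma 2).

### 4.2 Choosing Policies and Block Lengths

The algorithm runs a bandit learner over $2K$ options $(j,b)$, where $j\in\{1,\dots,K\}$ and $b\in\{0,1\}$. The bit $b$ permits a relay. The critics are used only to center the observed cost.

We have not optimized constants. Set $c_1=3\cdot10^4$, $c_0=72c_1$, $c_2=25+6c_1$ and

$$\Lambda=\ln(2KMT),\qquad B_0=\sqrt{2c_0KHT\Lambda}.$$

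If $B_0>T$, our upper bounds are trivial and the algorithm follows $\pi^1$.

**Algorithm 1: RELAY.** Run stages $r=0,1,\dots$ until time $T$. At the start of stage $r$, set

$$B=2^rB_0,\qquad \ell=\lceil HT/B\rceil,\qquad\gamma=c_0\ell,\qquad R=B/\ln(2K).$$

Let $p$ be uniform on the options, and set $W_{jk}=1$ for every policy $j$ and critic $k$. In each block, do the following.

1. **Sample.** Put $q_j=p_{j,0}+p_{j,1}$, and let $y$ be the distribution with $y_j\propto p_{j,0}+\frac34p_{j,1}$. Draw $a=(I,b)\sim p$ and a partner $I'\sim y$ independently.
2. **Act.** If $b=1$ and $I'\ne I$, run a relay between $\pi^I$ and $\pi^{I'}$ with probability $1/2$. In every other case follow $\pi^I$ for the whole block. Let $Z$ be the cost paid.
3. **Center.** If the unpadded block is $[s,t)$, let $m_k$ be $f^k_s-f^k_t$ clipped to $[0,t-s]$. Put $\lambda(z)=z/(Rz+\gamma)$, and let $\lambda^*$ be the second largest of $\lambda(q_1),\dots,\lambda(q_K)$, counting ties. Set
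$$\omega_j=\min\{\lambda(q_j),\lambda^*\},\qquad m=\frac{\sum_{j,k}W_{jk}\omega_jm_k}{\sum_{j,k}W_{jk}\omega_j}.$$
Then multiply each $W_{jk}$ by $\exp\big(\frac{\omega_j}{\gamma}[(Z-m)^2-(Z-m_k)^2]\big)$.
4. **Estimate.** If $I'\ne I$, set $g_a=(Z-m)/p_a$. If $I'=I$, set $g_{I,0}=g_{I,1}=(Z-m)/q_I$. All other coordinates of $g$ are zero. Record the *surprise* $w(Z-m)^2$, where
$$w=\begin{cases}4(1-q_I)/R&\text{if }I'=I\text{ and }q_I>1/2,\\ 1/(Rp_a+\gamma)&\text{otherwise.}\end{cases}$$
5. **Update.** Replace $p$ by the distribution $p^+$ that minimizes $\langle p^+,g\rangle+D_\Psi(p^+,p)$. Here $D_\Psi$ is the Bregman divergence of $\Psi(p)=\sum_a(Rp_a\ln p_a-\gamma\ln p_a)$.
6. **Check.** End the stage if its total surprise has reached $2c_2B$.

Each block needs $\mathcal O(KM)$ arithmetic operations and one separable convex minimization.

## 5 Main Results

Throughout, $C$ and $c$ denote positive absolute constants.

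### 5.1 Black-Box Setting

We first show that RELAY keeps the black-box rate under arbitrary advice.

**Theorem 5.1 (Robustness).** Suppose $\pi^i$ is $(H,\zeta)$-forgetting. For arbitrary other policies and arbitrary critics, RELAY satisfies

$$\mathsf{Reg}_i\le C\Big(\sqrt{KHT\Lambda}+\big(KHT^2\ln 2K\big)^{1/3}+\|\zeta\|_1\Big).$$

Thus, for forgetting policies, sublinear regret to both the advice and the baseline does not require value predictions. Their benefit lies in the rate.

### 5.2 Grey-Box Setting

**Theorem 5.2 (Grey-Box Regret).** Suppose all $K$ policies are $(H,\zeta)$-forgetting. Then RELAY satisfies, for every $i$,

$$\mathsf{Reg}_i\le C\Big(\sqrt{KHT\Lambda}+\Big(HT\ln(2K)\sum_{j\ne i}\min\{E_i,E_j\}\Big)^{1/3}+\|\zeta\|_1\Big).$$

The mechanism is as follows. A stage ends only when the agent's own costs have been hard to predict. If $\pi^i$ is predictable, the policies being played must then have had cost curves far from that of $\pi^i$. A relay with $\pi^i$ profits from this distance, and the learner competes with the option of running that relay. The resulting gain pays for the next stage.

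**Theorem 5.3 (Impossibility).** Let $K\ge2$, $H\ge1$ and $T\ge2KH$ be integers. Let $\bar E_1\in[0,T]$ and $\bar E_2,\dots,\bar E_K\in[KH,T]$. For every randomized algorithm there are a finite MDP, $K$ policies that are $(H,0)$-forgetting, one critic for each policy, and a permutation $\rho$ such that the critic of $\pi^{\rho(j)}$ has error at most $\bar E_j$ for that policy, and

$$\mathsf{Reg}_{\rho(1)}\ge c\Big(\sqrt{KHT}+\frac{\big(HT\sum_{j\ge2}\min\{\bar E_1,\bar E_j\}\big)^{1/3}}{\ln^{4/3}T}\Big).$$

This holds even if the algorithm knows the numbers $\bar E_j$ and sees every critic in full in advance.

The permutation is needed because an algorithm can always have zero regret to one named policy. Some lower limit on $\bar E_2,\dots,\bar E_K$ is also needed, since critics that are all known to be exact reveal a nearly best policy.

The critics in the proof carry no information about which policy is best. Taking every $\bar E_j=T$ therefore shows that each black-box algorithm has worst-case regret $\widetilde\Omega((KH)^{1/3}T^{2/3})$.

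We finish by translating the upper bounds into the terms of [1].

**Corollary 5.4 (Consistency and Robustness).** Suppose all costs are at least $c_{\min}>0$. Let $\overline\pi$ be an $(H,0)$-forgetting baseline with $\mathsf{RoE}(\overline\pi)\le\mathsf{ROB}$. Run RELAY on $\overline\pi$ and the greedy policy of $\widetilde Q$, with the critic of $\widetilde Q$. For arbitrary $\widetilde Q$,

$$\mathsf{RoE}\le\mathsf{ROB}+\frac C{c_{\min}}\Big(\sqrt{H\Lambda/T}+(H/T)^{1/3}\Big).$$

If also $\mathrm{sp}(V_t^\star)\le H/2$ and $\varepsilon_t=\|\widetilde Q_t-Q_t^\star\|_\infty\le H/2$ for all $t$, then

$$\mathsf{RoE}\le1+\frac C{c_{\min}}\Big(\sqrt{H\Lambda/T}+\frac1T\sum_t\varepsilon_t\Big).$$

These hypotheses are not comparable with those of [1, Theorem 5.4]. Our robustness bound puts no restriction on the advice, while our consistency bound assumes that $V^\star$ has bounded span.

The corollary is proved in Appendix A. Theorems 5.1 and 5.2 are proved in Appendices B and C, and Theorem 5.3 in Appendix D.

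## 6 Concluding Remarks

The worth of value advice on a single trajectory is governed by squared errors, and each pair of policies contributes the smaller of its two errors. One algorithm attains this rate without knowing the errors, and it reads just one number from each critic per block.

**Limitations and Future Work.** Our bounds are in expectation, require a known $H$, and leave a logarithmic gap. The policies and critics are fixed in advance rather than trained on the agent's trajectory. Theorem 5.2 assumes that every policy is forgetting, whereas Theorem 5.1 assumes this only of the comparator. We do not know whether the weaker assumption suffices for Theorem 5.2.

## A Application Examples

### A.1 Robust Baselines

Suppose the costs are $L_C$-Lipschitz and $\mathcal X\times\mathcal U$ has diameter $d$. A policy that is Wasserstein-robust with radius $d$, in the sense of [1], keeps two state-action laws within distance $s(t)d$ after $t$ steps, where $\sum_ts(t)\le C_s$. Summing the resulting cost differences shows that it is $(H,0)$-forgetting for any $H\ge L_CC_sd$.

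Similarly, a policy whose state kernels contract total variation by a factor $1-\alpha$ is $(1/\alpha,0)$-forgetting.

### A.2 Q-Value Advice: Proof of Corollary 5.4

The first bound follows from Theorem 5.1 and $J^\star\ge c_{\min}T$.

For the second, let $\widetilde\pi$ be greedy for $\widetilde Q$. Its actions satisfy $0\le Q_t^\star(x,u)-V_t^\star(x)\le2\varepsilon_t$. The Bellman equation therefore gives

$$0\le G^{\widetilde\pi}_{s,t}(x)-V_s^\star(x)+\mathbb E_{\widetilde\pi}[V_t^\star(x_t)\mid x_s=x]\le2\sum_{s\le r<t}\varepsilon_r.$$

Hence $\widetilde\pi$ is $(H,\zeta)$-forgetting with $\zeta_t=2\varepsilon_t$. Moreover, $|\widetilde V_t(x_0)-V_t^\star(x)|\le H$ for every $x$. Averaging the display over $x_s$ shows that $e=0$ is feasible in Definition 2. Now apply Theorem 5.2 and use $J(\widetilde\pi)\le J^\star+2\sum_t\varepsilon_t$. ∎

### A.3 Bandits with Switching Costs

Consider losses $L_t(j)\in[0,1]$ with a unit switching cost. Halving all costs and taking the previous arm as the state gives an MDP in which each constant policy is $(1,0)$-forgetting.

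Predictions $\widehat L_t(j)$ define critics by $f^j_t=-\frac12\sum_{s<t}\widehat L_s(j)$. Theorem 5.2 then applies with $E_j\le\sum_t(L_t(j)-\widehat L_t(j))^2$. The predictions may be revealed after each round.

### A.4 No Advice

In any MDP we may add the $T+1$ critics $f_t^k=-kt/T$, $0\le k\le T$. Then $E_j\le1+\sum_t(\mu_t^j-\bar\mu^j)^2$, where $\bar\mu^j$ is the time average of $\mu_t^j$. So, among forgetting policies, one with a steady cost rate receives $\widetilde{\mathcal O}(\sqrt{KHT})$ regret even when the costs of all the others are adversarial.

## B Useful Lemmas

Assume $B_0\le T$. Then $\ell\le2HT/B_0$ in every stage, and so

$$K\gamma\Lambda\le B,\qquad K\gamma\le R,\qquad \ell\le\min\{B,T\},\qquad H\le B,\qquad w\le1/\gamma.\tag{1}$$

In this appendix we fix one block, condition on the history before it, and use local time. The quantities $p,q,y,\omega_j,m_k,m$ are then deterministic.

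Let $h$ be $H$ plus the sum of $\zeta$ over the block. Define the *cost curve* $C_j(t)=\sum_{r<t}\mu_r^j$ for $0\le t\le\ell$. On curves we use the Euclidean norm

$$\|D\|^2=\mathbb E\,D(\sigma)^2=\tfrac12D(\ell)^2+\frac1{2\ell}\sum_{t<\ell}D(t)^2.$$

### B.1 Relay Lemmas

**Lemma 1 (Single run).** Start an $(H,\zeta)$-forgetting policy $\pi^j$ at local time $s$ from any state. Put $N_t=\sum_{s\le r<t}(c_r-\mu_r^j)$, where $c_r$ is the realized cost. Every stopping time $\tau\in[s,\ell]$, possibly randomized, satisfies

$$|\mathbb EN_\tau|\le2h,\qquad\mathbb EN_\tau^2\le9h\ell.$$

*Proof.* Imagine continuing the run to the end of the block. Put $\varphi_t(x)=G^{\pi^j}_{t,\ell}(x)-\sum_{t\le r<\ell}\mu_r^j$. The subtracted sum is an average of $G^{\pi^j}_{t,\ell}$ over states, so $|\varphi_t|\le\min\{h,\ell\}$.

The process $N_t+\varphi_t(x_t)$ is a martingale with final value $N_\ell$. Optional stopping gives the first claim. Next,

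$$\mathbb EN_\ell^2=\sum_r\mathbb E(c_r-\mu_r^j)^2+2\sum_r\mathbb E\big[(c_r-\mu_r^j)\varphi_{r+1}(x_{r+1})\big]\le3h\ell.$$

The stopped martingale has no larger second moment. Therefore $(\mathbb EN_\tau^2)^{1/2}\le\sqrt{3h\ell}+\min\{h,\ell\}\le3\sqrt{h\ell}$. ∎

**Lemma 2 (Relay identity).** Let $Z$ be the cost of a relay between $(H,\zeta)$-forgetting policies $\pi^i$ and $\pi^j$. Then

$$\Big|\mathbb EZ-\frac{C_i(\ell)+C_j(\ell)}2+\frac{\|C_i-C_j\|^2}{4\ell}\Big|\le8h.\tag{2}$$

Given that $\pi^i$ is the starter,

$$\mathbb E(Z-C_i(\ell))^2\le15\|C_i-C_j\|^2+162h\ell.\tag{3}$$

*Proof.* Put $D=C_i-C_j$ and $d_t=D(t+1)-D(t)\in[-1,1]$. If $\pi^i$ starts, then

$$Z=C_i(\ell)+D(\tau)-D(\sigma)+N,\tag{4}$$

where $N$ is the sum of the deviations of the three runs. Apply Lemma 1 to each run, conditionally on its past and on $\sigma$. This gives $|\mathbb E[N\mid\sigma]|\le6h$ and $\mathbb EN^2\le81h\ell$.

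**Step 1. The mean.** Let $Y_t$ be the cost that an uninterrupted run of $\pi^i$ pays before time $t$. It is nondecreasing, at most $\ell$, and independent of $(\theta,\sigma)$. So for $t<\sigma$,

$$\mathbb P(\tau\le t\mid\sigma)=\mathbb EY_t/\ell,\qquad|\mathbb EY_t-C_i(t)|\le h.$$

Since $D(\sigma)-D(\tau)=\sum_{t<\sigma}\mathbf 1\{\tau\le t\}d_t$, the mean of $Z$ given $\sigma$ is within $7h$ of

$$C_i(\ell)-\frac1\ell\sum_{t<\sigma}C_i(t)d_t.$$

If $\pi^j$ starts, the corresponding expression is $C_j(\ell)+\frac1\ell\sum_{t<\sigma}C_j(t)d_t$. The average of the two is

$$\frac{C_i(\ell)+C_j(\ell)}2-\frac1{2\ell}\sum_{t<\sigma}D(t)d_t=\frac{C_i(\ell)+C_j(\ell)}2-\frac{D(\sigma)^2}{4\ell}+\frac1{4\ell}\sum_{t<\sigma}d_t^2.$$

The last term lies in $[0,1/4]$. Averaging over $\sigma$ proves (2).

**Step 2. The second moment.** Costs are at most one, so $\mathbb P(\tau=t<\sigma)\le1/\ell$. Hence

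$$\mathbb ED(\tau)^2\le\mathbb ED(\sigma)^2+\frac1\ell\sum_{t<\ell}D(t)^2\le3\|D\|^2.$$

By (4), the $L_2$ norm of $Z-C_i(\ell)$ is at most $(1+\sqrt3)\|D\|+9\sqrt{h\ell}$. Squaring gives (3). ∎

From now on, $Z$ is the cost of a block of Algorithm 1. Let $F_a$ be its mean when option $a$ is drawn, and let $A=\mathbb EZ=\langle p,F\rangle$. Define

$$\bar C=\sum_jy_jC_j,\qquad v=\sum_jy_j\|C_j-\bar C\|^2,\qquad\Delta_i=\sum_jy_j\|C_i-C_j\|^2=\|C_i-\bar C\|^2+v.$$

**Lemma 3 (Gain from disagreement).** Suppose all policies are $(H,\zeta)$-forgetting. Then for every $i$,

$$A-F_{i,1}\ge\tfrac34\big(A-C_i(\ell)\big)+\frac{\Delta_i}{24\ell}-10h,\tag{5}$$

$$\mathbb E(Z-\bar C(\ell))^2\le90\Delta_i+324h\ell.\tag{6}$$

*Proof.* Put $P=\sum_jp_{j,1}$. Then $(1-P/4)y_j=p_{j,0}+\frac34p_{j,1}$, so $\frac34q_j\le y_j\le\frac43q_j$. Also $\sum_jy_j\Delta_j=2v$, and therefore $\sum_jq_j\Delta_j\le8v/3$.

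By Lemmas 1 and 2, $F_{j,0}$ is within $8h$ of $C_j(\ell)$, and $F_{j,1}$ is within $8h$ of

$$\tfrac34C_j(\ell)+\tfrac14\bar C(\ell)-\frac{\Delta_j}{8\ell}.$$

Average these expressions over $p$. By the choice of $y$, the linear terms sum to exactly $\bar C(\ell)$. Thus $A\ge\bar C(\ell)-v/(3\ell)-8h$. Use this to eliminate $\bar C(\ell)$ from the expression for $F_{i,1}$:

$$F_{i,1}\le\tfrac34C_i(\ell)+\tfrac14A+\frac v{12\ell}-\frac{\Delta_i}{8\ell}+10h.$$

Since $v\le\Delta_i$, this proves (5).

Let $I^*\in\{I,I'\}$ be the starter, or $I^*=I$ if there is no relay. By (3) and Lemma 1,

$$\mathbb E(Z-C_{I^*}(\ell))^2\le40v+162h\ell.$$

Also $\mathbb E(C_{I^*}(\ell)-\bar C(\ell))^2\le2(\frac43+1)v$. Twice the sum of these two bounds gives (6). ∎

### B.2 Learning Lemmas

The next two lemmas assume nothing about the policies.

**Lemma 4 (Update).** We have $\mathbb Eg_a=F_a-m$ for every option $a$. For every distribution $p^\circ$ with positive entries,

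$$\langle p-p^\circ,g\rangle\le D_\Psi(p^\circ,p)-D_\Psi(p^\circ,p^+)+2w(Z-m)^2.\tag{7}$$

Moreover, for every $i$,

$$\mathbb Ew\le14\sum_j\omega_j\le28\sum_{j\ne i}\omega_j.\tag{8}$$

*Proof.* Fix an option of policy $j$ and condition on $I'$. If $I'\ne j$, its estimate is ordinary importance weighting. If $I'=j$, both options of $j$ behave identically and are drawn with total probability $q_j$. So the estimate is unbiased in both cases.

**Step 1. Stability.** The optimality of $p^+$ gives (7) with $\langle p-p^+,g\rangle-D_\Psi(p^+,p)$ as the last term. We bound this term coordinate by coordinate.

Let $\psi(z)=Rz\ln z-\gamma\ln z$, so that $1/\psi''(z)=z\lambda(z)$. If $|\xi|\le\gamma/(2z)$, then

$$\sup_{z'>0}\big\{\xi(z-z')-D_\psi(z',z)\big\}\le2\xi^2z\lambda(z).\tag{9}$$

Indeed, the objective is nonincreasing for $z'\ge2z$, because there $\psi'(z')-\psi'(z)\ge\gamma/(2z)$. For $z'\le2z$ we have $D_\psi(z',z)\ge\psi''(z)(z'-z)^2/8$, and maximizing the quadratic gives (9).

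Since $|Z-m|\le\ell\le\gamma/4$, the bound (9) applies in each of the following cases.

- If $I'\ne I$, it gives $2(Z-m)^2/(Rp_a+\gamma)$.
- If $I'=I$ and $q_I\le1/2$, it gives at most $2(Z-m)^2\lambda(q_I)/q_I$, which is no larger.
- If $I'=I$ and $q_I>1/2$, first subtract $(Z-m)/q_I$ from every coordinate of $g$. This leaves $\langle p-p^+,g\rangle$ unchanged. Only the options of other policies remain, and (9) gives at most $8(Z-m)^2(1-q_I)/R$.

This proves (7).

**Step 2. The mean of $w$.** Let $j^*$ maximize $q_j$. For $j\ne j^*$ we have $\mathbb E[w\mathbf 1\{I=j\}]\le2\lambda(q_j)=2\omega_j$.

Some $j\ne j^*$ has $q_j\ge(1-q_{j^*})/K$. By (1), it follows that $\omega_{j^*}=\lambda^*\ge(1-q_{j^*})/(2R)$.

If $q_{j^*}\le1/2$, the contribution of $j^*$ is at most $2/R\le8\omega_{j^*}$. Otherwise it is at most

$$\frac{2(1-y_{j^*})}R+\frac{4(1-q_{j^*})}R\le\frac{7(1-q_{j^*})}R\le14\omega_{j^*},$$

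where we used $y_j\le\frac43q_j$. Finally, the two largest $\omega_j$ are equal, which gives the second inequality in (8). ∎

**Lemma 5 (Centering).** For every policy $j$ and critic $k$, the sum over the blocks of a stage satisfies

$$\sum\omega_j\big[(Z-m)^2-(Z-m_k)^2\big]\le\gamma\ln(KM).$$

*Proof.* Put $\beta=1/(2\ell^2)$ and $\chi_k=(Z-m)^2-(Z-m_k)^2$. The function $z\mapsto e^{-\beta(Z-z)^2}$ is concave on $[0,\ell]$. Jensen's inequality and the definition of $m$ give

$$\sum_{j,k}W_{jk}\omega_j(e^{\beta\chi_k}-1)\le0.$$

Since $\omega_j/\gamma\le\gamma^{-2}\le\beta$, convexity gives $e^{\omega_j\chi_k/\gamma}-1\le\frac{\omega_j}{\gamma\beta}(e^{\beta\chi_k}-1)$. Thus $\sum_{j,k}W_{jk}$ never increases, and each $W_{jk}$ stays at most $KM$. Take logarithms. ∎

## C Consistency and Robustness Analysis

### C.1 One Stage

Fix a comparator $i$ and a stage, and condition on the history at the start of the stage. Unindexed sums run over its blocks. The number of blocks is a bounded stopping time, so inside an expected sum we may replace each term by its conditional mean. Define

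$$\mathcal R=\mathbb E\sum(Z-C_i(\ell)),\qquad S=\mathbb E\sum w(Z-m)^2,\qquad\Gamma=\mathbb E\sum\Delta_i.$$

Let $\bar\zeta$ be the expected sum of $\zeta$ over the stage, and let $\nu$ be the probability that another stage follows.

There are at most $T/\ell+1$ blocks, and each surprise is at most $\ell^2/\gamma\le B$. Hence

$$\mathbb E\sum h\le2B+\bar\zeta,\qquad 2c_2B\nu\le S\le(2c_2+1)B.\tag{10}$$

Fix an option $a$. Let $p^\circ$ mix the point mass at $a$, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Its initial divergence is at most $R\ln(2K)+2K\gamma\ln T\le3B$. Also $\langle p^\circ,F\rangle\le F_a+\ell/T\le F_a+h$. Summing (7) and taking expectations gives

$$\mathbb E\sum(A-F_a)\le5B+2S+\bar\zeta.\tag{11}$$

Suppose $\pi^i$ is $(H,\zeta)$-forgetting. Definition 1 gives $F_{i,0}\le C_i(\ell)+h$, whatever the other policies do. So (10) and (11) yield

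$$\mathcal R\le(4c_2+9)B+2\bar\zeta.\tag{12}$$

The next lemma shows that surprise comes either from critic error or from disagreement with $\pi^i$.

**Lemma 6 (Sources of surprise).** If all policies are $(H,\zeta)$-forgetting, then

$$S\le c_1\Big(\frac\Gamma\gamma+B+\bar\zeta+\frac{\ell\mathcal E_i}R\Big).$$

*Proof.* In each block put $U=90\Delta_i+324h\ell$. By (6), both $\mathrm{Var}(Z)$ and $(A-\bar C(\ell))^2$ are at most $U$. Split $Z-m=(Z-A)+(A-m)$. Using $w\le1/\gamma$ and (8), we get

$$S\le\frac2\gamma\,\mathbb E\sum U+56\sum_{j\ne i}\mathbb E\sum\omega_j(A-m)^2.\tag{13}$$

For each $j\ne i$, let $o(j)\in\{i,j\}$ be the index with the smaller error, and let $k(j)$ be a best critic for $\pi^{o(j)}$. Taking expectations in Lemma 5 gives

$$\mathbb E\sum\omega_j(A-m)^2\le\mathbb E\sum\omega_j(A-m_{k(j)})^2+\gamma\ln(KM).\tag{14}$$

By (1), the last terms sum over $j$ to at most $B$. Next,

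$$(A-m_{k(j)})^2\le3U+3\big(\bar C(\ell)-C_{o(j)}(\ell)\big)^2+3\big(C_{o(j)}(\ell)-m_{k(j)}\big)^2.\tag{15}$$

We bound the three terms using $\omega_j\le\min\{q_j/\gamma,1/R\}$. For the first, $\sum_j\omega_j\le1/\gamma$. For the second,

$$\sum_{j\ne i}\omega_j\big(\bar C(\ell)-C_{o(j)}(\ell)\big)^2\le\frac2\gamma\Big(\frac43v+\|C_i-\bar C\|^2\Big)\le\frac{3\Delta_i}\gamma.$$

For the third, let $e$ be the sequence in Definition 2 that attains $E_{o(j)}$. If $E_{o(j)}=T$, take $e\equiv1$ instead. Both $C_{o(j)}(\ell)$ and $m_{k(j)}$ lie in the clipping interval, and clipping cannot increase the error. So in either case

$$|C_{o(j)}(\ell)-m_{k(j)}|\le\sum_{t\in\text{block}}|e_t|+\min\{2h,\ell\}.$$

The square of this is at most $2\ell\sum_{t\in\text{block}}e_t^2+4h\ell$. The blocks are disjoint, so

$$\sum_{j\ne i}\sum\omega_j\big(C_{o(j)}(\ell)-m_{k(j)}\big)^2\le\frac{2\ell\mathcal E_i}R+\frac{4\ell}\gamma\sum h.$$

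Substitute these bounds into (13)–(15) and use $\gamma\ge4\ell$:

$$S\le15804\,\frac\Gamma\gamma+13938\,\mathbb E\sum h+56B+336\,\frac{\ell\mathcal E_i}R.$$

The lemma follows from (10). ∎

**Lemma 7 (A stage pays for its successor).** Suppose all policies are $(H,\zeta)$-forgetting and $\ell\mathcal E_i\le RB$. Then

$$\tfrac34\mathcal R\le c_2B(1-2\nu)+c_2\bar\zeta.$$

*Proof.* Apply (11) to the option $(i,1)$, and use (5) and (10):

$$\tfrac34\mathcal R+\frac\Gamma{24\ell}\le25B+2S+11\bar\zeta.$$

Since $\gamma=72c_1\ell$, Lemma 6 gives

$$\frac\Gamma{24\ell}=\frac{3c_1\Gamma}\gamma\ge3S-6c_1B-3c_1\bar\zeta.$$

Together these yield $\frac34\mathcal R\le c_2B-S+c_2\bar\zeta$. Now use $S\ge2c_2B\nu$ from (10). ∎

### C.2 Proof of Theorem 5.2

Let $B_r=2^rB_0$, and let $\alpha_r$ be the probability that stage $r$ starts. For $\mathcal E\in[0,KT]$, let $r(\mathcal E)$ be the first $r$ with $B_r^3\ge2HT\mathcal E\ln(2K)$. Then

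$$B_{r(\mathcal E)}\le B_0+2\big(2HT\mathcal E\ln2K\big)^{1/3}.\tag{16}$$

Every stage $r\ge r(\mathcal E)$ satisfies $\ell\mathcal E\le RB$. If $\ell>1$, this follows from $\ell\le2HT/B$. If $\ell=1$, it follows from $KT\ln(2K)\le B_0^2$.

The blocks partition the horizon and $\sum_t\mu_t^i=J(\pi^i)$. So $\mathsf{Reg}_i$ is the sum of the expected stage regrets.

Put $r^*=r(\mathcal E_i)$. By (12), the stages before $r^*$ contribute at most $(4c_2+9)B_{r^*}+2\|\zeta\|_1$. By Lemma 7, the remaining stages contribute at most

$$\tfrac43c_2\sum_{r\ge r^*}(B_r\alpha_r-B_{r+1}\alpha_{r+1})+\tfrac43c_2\|\zeta\|_1\le\tfrac43c_2\big(B_{r^*}+\|\zeta\|_1\big).$$

The theorem follows from (16). ∎

### C.3 Proof of Theorem 5.1

Put $r^*=r(KT)$. With no assumption on the policies, (8) gives $\mathbb Ew\le14K/R$. Also $|Z-m|\le\ell$, and a stage has at most $2T/\ell$ blocks. So in every stage $r\ge r^*$,

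$$S\le28K\ell T/R\le28B.$$

By (10), $\nu\le14/c_2\le1/4$ in those stages. Hence $\sum_rB_r\alpha_r\le3B_{r^*}$. Sum (12) over the stages and apply (16). ∎

## D Proof of Theorem 5.3

We use two published lower bounds.

**Fact A** ([21], Theorem 5.1 and its proof). Let $n\ge K\ge2$ and $\epsilon=\frac14\sqrt{K/n}$. Consider $K$ arms with independent Bernoulli losses. One good arm has mean $\frac12-\epsilon$ and the others have mean $\frac12$. For every bandit algorithm, some choice of the good arm makes the expected regret to it over $n$ rounds at least $\sqrt{Kn}/20$.

**Fact B** ([10], Theorem 2, averaged over the player's randomness). Let $k\ge2$ and $n\ge\max\{k,6\}$. For every randomized $k$-armed bandit algorithm there is a fixed sequence of losses in $[0,1]$ on which its expected regret over $n$ rounds is at least $k^{1/3}n^{2/3}/(100\log_2n)$. Here the algorithm also pays $1$ for each switch, including its first choice.

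It suffices to prove each of the two terms of the theorem separately, since the larger is at least half their sum.

**Step 1. The term $\sqrt{KHT}$.** Put $n=\lfloor(T-1)/H\rfloor$. Then $n\ge T/(2H)\ge K$.

The state is a bit, initially $0$, and the cost equals the state. At each of the times $0,H,\dots,(n-1)H$, action $j$ draws the next state from arm $j$ of Fact A. At the other times before $nH$ the state is unchanged. From time $nH$ on, the next state is $0$.

Policy $\pi^j$ always plays $j$. A starting state affects at most $H$ costs, so every policy is $(H,0)$-forgetting.

Give every policy the same state-independent critic, namely the expected remaining cost of the good policy. This does not depend on which arm is good. Its error is $0$ for the good policy and at most $\epsilon^2nH=KH/16$ for the others. Let $\rho(1)$ be the good arm. Fact A gives

$$\mathsf{Reg}_{\rho(1)}\ge H\sqrt{Kn}/20\ge\sqrt{KHT}/30.$$

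**Step 2. Selecting an error level.** Put $a_j=\min\{\bar E_1,\bar E_j\}$, and relabel so that $a_2\ge\dots\ge a_K$. Choose $k$ to maximize $(k-1)a_k$. Then $\sum_{j\ge2}a_j\le(1+\ln K)ka_k$.

Put $\Phi=(kHTa_k)^{1/3}$. It remains to prove a lower bound of order $\Phi/\ln T$. By Step 1, we may assume that

$$\Phi/\ln T\ge C'\sqrt{KHT}\ge C'KH\tag{17}$$

for a large absolute constant $C'$. Set

$$\delta=\tfrac13\sqrt{a_k/T},\qquad L=\lfloor H/(3\delta)\rfloor,\qquad n=\lfloor T/L\rfloor.$$

Then $\delta\le1/3$ and $H/6\le\delta L\le H/3$. Moreover,

$$T/L\ge\sqrt{a_kT}/H=\sqrt{\Phi^3/(kH^3)}.$$

By (17), this gives $n\ge\max\{k,6\}$ and $n\ge\sqrt{a_kT}/(2H)$.

**Step 3. The error-dependent term.** Divide time into $n$ rounds of $L$ steps. Any remaining steps cost zero.

The first action of a round selects one of $K$ arms, and later actions in the round have no effect. The state records the selected arm and whether it was a switch; the first selection counts as a switch. Each step of the round costs

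$$\delta\cdot\big(\text{loss of the selected arm}+\mathbf 1\{\text{switch}\}\big).$$

Arms $1,\dots,k$ carry the losses of Fact B. The other arms always have loss $1$.

Policy $\pi^j$ always selects arm $j$. A starting state changes its cost by at most $2\delta L$ in the current round and $\delta L$ in the next. So it is $(H,0)$-forgetting.

Give the first $k$ policies the zero critic, whose error is at most $4\delta^2T\le a_k$. Give the other policies exact state-independent critics. None of these critics depends on the unknown losses.

Any algorithm for this MDP defines a $k$-armed player. The player copies selections among the first $k$ arms. When the algorithm selects another arm, the player repeats its own previous arm (arm $1$ at the start) and ignores the feedback. This increases neither the loss nor the number of switches.

Take the loss sequence that Fact B provides for this player, and let $\rho(1)$ be its best arm. Assign the labels $2,\dots,k$ to the rest of the first $k$ arms. Since $a_k\le\bar E_j$ for all $j\le k$, every error constraint holds. The comparator also pays for its first selection, so

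$$\mathsf{Reg}_{\rho(1)}\ge\delta L\Big(\frac{k^{1/3}n^{2/3}}{100\log_2n}-1\Big)\ge\frac{c'\Phi}{\ln T}-\frac H3$$

for an absolute constant $c'>0$. By (17), this is at least $c'\Phi/(2\ln T)$ once $C'$ is large enough. ∎
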